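\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myRem}{Remark}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Sharp Guarantees for Augmented Trace Norm Tensor Recovery from Any Subset of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a tensor $\cX^0$ of rank $(r_1,\dots,r_N)$ by minimizing $\|\cX\|_*+\frac1{2\alpha}\|\cX\|_F^2$, where $\|\cX\|_*$ is the mean trace norm of the unfoldings. The known guarantee needs restricted isometry constants of order $2r_n$ below $0.4404$ in all $N$ modes, and $\alpha\ge10\max_n\|X^0_{(n)}\|_2$. We show that restricted isometry in any nonempty set $J$ of modes, even a single one, is enough. With constant $\delta$ at orders $tr_n$, recovery is exact if
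\[
\Gamma(t,\delta)\sum_{n\in J}\sqrt{r_n}\ \ge\ \sum_{n=1}^N\sqrt{r_n}+\frac{N\|\cX^0\|_F}{\alpha}
\]
for an explicit function $\Gamma$, apart from a parity exception when $t<2$. It is stable if the inequality is strict. Matching counterexamples show that the condition is sharp for all order ratios $t$ and, when $N\ge3$, for all sets $J$ and all proportions between the ranks. For each individual tensor and $|J|\ge2$, we also determine the order of restricted isometry that is needed, up to an additive term $2r_n+\frac12$.
\end{abstract}

\section{Introduction}

In low-rank tensor recovery, an unknown $\cX^0\in\mathbb R^{I_1\times\cdots\times I_N}$ with low-rank unfoldings is observed through linear measurements $b=\F(\cX^0)\in\mathbb R^m$. The standard convex model~\cite{gandy,liu} is
\begin{equation}\label{eq:plain}
\min_{\cX}\{\|\cX\|_*:\F(\cX)=b\},\qquad \|\cX\|_*:=\frac1N\sum_{n=1}^N\|X_{(n)}\|_* ,
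\end{equation}
where $X_{(n)}$ is the mode-$n$ unfolding. Adding a quadratic term makes the objective strongly convex and gives the augmented model
\begin{equation}\label{eq:aug}
\min_{\cX}\{f_\alpha(\cX):\F(\cX)=b\},\qquad f_\alpha(\cX):=\|\cX\|_*+\frac1{2\alpha}\|\cX\|_F^2 .
\end{equation}
Its version for noisy data is
\begin{equation}\label{eq:noisy}
\min_{\cX}\{f_\alpha(\cX):\|\F(\cX)-b\|_2\le\sigma\}.
\end{equation}
A smaller $\alpha$ gives more strong convexity, but it can move the minimizer away from $\cX^0$. The question is how small $\alpha$ may be.

Lai and Yin~\cite{laiyin} gave sufficient conditions for vectors and matrices. Shi, Han, Zheng, Deng and Li~\cite{shi} carried them over to tensors. Their main theorem says that~\eqref{eq:aug} recovers a tensor of rank at most $(r_1,\dots,r_N)$ if
\begin{equation}\label{eq:old}
\delta_{(I_1,\dots,2r_n,\dots,I_N)}<0.4404\ \text{ for all } n,\qquad \alpha\ge10\max_n\|X^0_{(n)}\|_2 ,
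\end{equation}
where $\delta$ denotes the constant of the restricted isometry property (RIP).

For vectors and matrices without the quadratic term, the sharp RIP thresholds are now known. At order $tr$ the threshold is $\sqrt{(t-1)/t}$ for $t\ge4/3$, by Cai and Zhang~\cite{caizhang}, and $t/(4-t)$ for $t<4/3$, by Zhang and Li~\cite{zhangli}. R.~Y.~Zhang~\cite{ryzhang} recently obtained the same thresholds for the matrix LASSO. For tensors, Mu et al.~\cite{mu} proved a lower bound on the number of Gaussian measurements needed by~\eqref{eq:plain}, and Huang et al.~\cite{huang} proved completion guarantees under incoherence assumptions, including for strongly convex models.

This paper finds the sharp relation between $\alpha$, the RIP constant, its order, and the set of modes in which the RIP is assumed.

\section{Notations}

Our terminology follows~\cite{kolda}. Throughout, $N\ge2$, $[p]=\{1,\dots,p\}$ and $D=I_1\cdots I_N$. We write $\rank_n(\cX)=\rank X_{(n)}$. A tensor has rank at most $\mathbf r=(r_1,\dots,r_N)$ if $\rank_n(\cX)\le r_n$ for all $n$, and we assume $1\le r_n\le\min(I_n,D/I_n)$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. The mode-$n$ \emph{head} and \emph{tail} of a tensor $\cH$ are
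\[
u_n(\cH)=\Big(\sum_{j\le r_n}\sigma_j(H_{(n)})^2\Big)^{1/2},\qquad v_n(\cH)=\sum_{j>r_n}\sigma_j(H_{(n)}).
\]
Refolding a singular value decomposition of $H_{(n)}$ gives a \emph{mode-$n$ SVD} $\cH=\sum_j\sigma_j(H_{(n)})\cB_j$, in which the $\cB_j$ are orthonormal and $\rank_n(\cB_j)=1$. We allow $\alpha=\infty$, in which case~\eqref{eq:aug} is~\eqref{eq:plain}.

Two known results are used below.

\begin{lem}\label{lem:matrix}
(Mirsky and von Neumann, see~\cite{horn}; Watson~\cite{watson}). Let $X$ and $H$ be matrices of the same size.
\begin{enumerate}
\item[(i)] $\|X+H\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(H)|$.
\item[(ii)] If $\rank X\le k$, then $\ip XH^2\le\|X\|_F^2\sum_{j\le k}\sigma_j(H)^2$.
\item[(iii)] If $X=U\Sigma V^\top$ is a compact SVD, the one-sided derivative of the trace norm at $X$ in direction $H$ is $\ip{UV^\top}{H}+\|(I-UU^\top)H(I-VV^\top)\|_*$.
\end{enumerate}
\end{lem}

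\begin{lem}\label{lem:polytope}
(\cite{caizhang}, Lemma 1.1). Let $s\ge1$ be an integer and $\theta>0$. If $\|v\|_\infty\le\theta$ and $\|v\|_1\le s\theta$, then $v=\mathbb Ez$ for a random vector $z$ with finitely many values, each of which is $s$-sparse, is supported in $\operatorname{supp}v$, and has $\|z\|_\infty\le\theta$.
\end{lem}

Given a tensor $\cY$, take compact SVDs $Y_{(n)}=U_n\Sigma_nV_n^\top$. Put $P_n=U_nU_n^\top$ and $Q_n=V_nV_n^\top$, and let $\cE_n$ be the refolding of $U_nV_n^\top$. The \emph{core space} of $\cY$ is the range of the orthogonal projection
\[
\Pi\cH=\cH\times_1P_1\times_2\cdots\times_NP_N .
\]
By Lemma~\ref{lem:matrix}(iii), the directional derivative of the objective is
\begin{equation}\label{eq:deriv}
f_\alpha'(\cY;\cH)=\ip{\cG}{\cH}+\frac1N\sum_{n=1}^N\|(I-P_n)H_{(n)}(I-Q_n)\|_*,\qquad \cG:=\frac1N\sum_{n=1}^N\cE_n+\frac{\cY}{\alpha}.
\end{equation}

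\begin{lem}\label{lem:core}
Let $\cY$ have rank at most $\mathbf r$. Then $\cY,\cE_1,\dots,\cE_N$ lie in the core space of $\cY$. Moreover $\|\cE_n\|_F\le\sqrt{r_n}$, and $\|\Pi\cH\|_F\le u_n(\cH)$ for all $\cH$ and $n$.
\end{lem}

\begin{proof}
We have $\cY\times_lP_l=\cY$ for all $l$, and $\cE_n=\cY\times_n(U_n\Sigma_n^{-1}U_n^\top)$. Products in different modes commute and $P_nU_n=U_n$, so $\cE_n\times_lP_l=\cE_n$ for all $l$. Also $\|\cE_n\|_F^2=\rank_n(\cY)$. Finally $\rank_n(\Pi\cH)\le r_n$, so Lemma~\ref{lem:matrix}(ii) gives $\|\Pi\cH\|_F^2=\ip{\Pi\cH}{\cH}\le\|\Pi\cH\|_F\,u_n(\cH)$.
\end{proof}

\section{Motivations and contributions}

Condition~\eqref{eq:old} is governed by the worst mode. It makes $\F$ injective on the tensors supported on the first $\min(2r_n,I_n)$ slices of mode $n$, so it forces
\begin{equation}\label{eq:oldcount}
m\ \ge\ \max_n\ \min(2r_n,I_n)\,D/I_n .
\end{equation}
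For a colour image of size $I\times I\times3$ with $r_3\ge2$, this means $m\ge3I^2$, and nothing is compressed. No improvement of the numbers $0.4404$ and $10$ can change this. Our contributions are as follows.

\begin{enumerate}
\item \emph{Any subset of modes suffices} (Theorem~\ref{thm:main}). The guarantee covers exact and stable recovery. For the image above, $O(I\max_nr_n)$ Gaussian measurements are enough (Corollary~\ref{cor:gauss}).
\item \emph{The scale of $\alpha$ is smaller.} The quantity $M:=\max_n\|X^0_{(n)}\|_2$ is replaced by
\[
S:=\|\cX^0\|_F\Big/\Big(\frac1N\sum_{n=1}^N\sqrt{r_n}\Big).
\]
Since $\|\cX^0\|_F\le\sqrt{r_n}\,M$ for every $n$, we have $S\le M$. For equal ranks $r$ the ratio $M/S$ can be arbitrarily close to $\sqrt r$. Under the RIP assumption of~\eqref{eq:old}, the requirement $\alpha\ge10M$ becomes $\alpha\ge0.97S$.
\item \emph{The condition is sharp} in $\alpha$, in the RIP constant and in the set of modes (Theorem~\ref{thm:sharp}).
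\item \emph{Each tensor has its own threshold.} It is determined by $\|\cG\|_F$, up to a shift in the order of the RIP (Theorem~\ref{thm:instance}).
\end{enumerate}

The table lists sufficient RIP constants at order $2r_n$, rounded down. Before rounding, no entry of the last two rows can be increased uniformly in the rank.

\begin{center}
\begin{tabular}{l|ccc}
 & $\alpha\ge25M$ & $\alpha\ge10M$ & $\alpha\ge M$\\\hline
\cite{laiyin} (middle column for tensors in~\cite{shi}) & 0.4715 & 0.4404 & 0.1273\\
Theorem~\ref{thm:main}, all modes & 0.6931 & 0.6726 & 0.4472\\
Theorem~\ref{thm:main}, one mode of three, equal ranks & 0.3052 & 0.2900 & 0.1643
\end{tabular}
\end{center}

Several ingredients come from earlier work. Lemma~\ref{lem:high} is the method of Cai and Zhang~\cite{caizhang}, combined with a two-dimensional estimate in the spirit of~\cite{andersson}. Its leading constant is known~\cite{ranjan,ryzhang}, and inserting that constant into the null space condition of~\cite{shi} would already give the second row of the table. It would not give items 1--4. The averaging over subsets in Lemma~\ref{lem:low} follows the idea of~\cite{zhangli}. Letting one mode pay for the polar factors of the others has a precedent in the dual certificates of~\cite{huang}. Counterexamples with a one-dimensional null space go back to~\cite{davies,caizhang}.

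\section{Tensor recovery guarantees}

We first prove a null space condition that involves only some of the modes (Theorem~\ref{thm:nsp}). We then derive it from the RIP (Theorem~\ref{thm:main}) and show that the outcome is sharp (Theorems~\ref{thm:sharp} and~\ref{thm:instance}).

\subsection{Null space property}

The following is the usual $\ell_2$-robust null space property (NSP), applied to one unfolding.

\begin{mydef}
(Mode-$n$ NSP). The operator $\F$ has the mode-$n$ NSP with constants $\gamma>1$ and $\tau\ge0$ if
\begin{equation}\label{eq:nsp}
u_n(\cH)\le\frac{v_n(\cH)}{\gamma\sqrt{r_n}}+\tau\|\F(\cH)\|_2\qquad\text{for every tensor }\cH .
\end{equation}
\end{mydef}

\begin{thm}\label{thm:nsp}
(NSP condition in a subset of modes). Let $\emptyset\ne J\subseteq[N]$, and let $\F$ have the mode-$n$ NSP with constants $\gamma_n,\tau_n$ for each $n\in J$. Put
\begin{equation}\label{eq:Lambda}
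\Lambda=\frac1N\Big(\sum_{n\in J}\gamma_n\sqrt{r_n}-\sum_{n=1}^N\sqrt{r_n}\Big),\quad
K=\frac1N\sum_{n\in J}\gamma_n\tau_n\sqrt{r_n},\quad \bar\gamma=\max_{n\in J}\gamma_n,
\end{equation}
and assume $\Lambda>0$.
\begin{enumerate}
\item[(a)] If $\cX^0$ has rank at most $\mathbf r$, $b=\F(\cX^0)$ and $\alpha\ge\|\cX^0\|_F/\Lambda$, then $\cX^0$ is the unique solution of~\eqref{eq:aug}.
\item[(b)] Let $\cX^0=\cY+\cZ$, where $\cY$ has rank at most $\mathbf r$ and $\cZ$ is arbitrary. Suppose that $\|\F(\cX^0)-b\|_2\le\sigma$ and $\eta:=\Lambda-\|\cY\|_F/\alpha>0$. Then every solution $\cX^*$ of~\eqref{eq:noisy} satisfies
\begin{equation}\label{eq:stable}
\|\cX^*-\cX^0\|_F\le\frac{\sqrt{1+\bar\gamma}}{\eta}\Big(2K\sigma+2\|\cZ\|_*+\frac{\|\cZ\|_F^2}{2\alpha}\Big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cY$ have rank at most $\mathbf r$, with $\eta=\Lambda-\|\cY\|_F/\alpha\ge0$. We claim that every $\cH$ satisfies
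\begin{equation}\label{eq:master}
\|\cY+\cH\|_*-\|\cY\|_*+\frac{\ip{\cY}{\cH}}{\alpha}\ \ge\ \frac{\eta\,\|\cH\|_F}{\sqrt{1+\bar\gamma}}-K\|\F(\cH)\|_2 .
\end{equation}
Write $u_n,v_n$ for the heads and tails of $\cH$, and set
\[
y_n=\max\Big\{u_n,\frac{v_n}{\gamma_n\sqrt{r_n}}\Big\}\quad(n\in J),\qquad y=\min_{n\in J}y_n .
\]

Let $n\in J$. By~\eqref{eq:nsp}, $v_n\ge\gamma_n\sqrt{r_n}\,(y_n-\tau_n\|\F(\cH)\|_2)$. Lemma~\ref{lem:matrix}(i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:inJ}
\|Y_{(n)}+H_{(n)}\|_*-\|Y_{(n)}\|_*\ge v_n-\sqrt{r_n}\,u_n\ge(\gamma_n-1)\sqrt{r_n}\,y-\gamma_n\tau_n\sqrt{r_n}\,\|\F(\cH)\|_2 .
\end{equation}

For $n\notin J$ we have no comparable bound on $u_n$, so we use the core space instead. By Lemma~\ref{lem:core}, $\|\Pi\cH\|_F\le y$. Since $U_nV_n^\top$ is a subgradient of the trace norm at $Y_{(n)}$,
\begin{equation}\label{eq:outJ}
\|Y_{(n)}+H_{(n)}\|_*-\|Y_{(n)}\|_*\ge\ip{\cE_n}{\cH}=\ip{\cE_n}{\Pi\cH}\ge-\sqrt{r_n}\,y .
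\end{equation}
Likewise $\ip{\cY}{\cH}=\ip{\cY}{\Pi\cH}\ge-\|\cY\|_F\,y$. Averaging~\eqref{eq:inJ} and~\eqref{eq:outJ} over the modes, we find that the left side of~\eqref{eq:master} is at least $\eta y-K\|\F(\cH)\|_2$.

Now choose $n\in J$ with $y_n=y$. As $\sigma_{r_n+1}(H_{(n)})\le u_n/\sqrt{r_n}$,
\[
\|\cH\|_F^2\le u_n^2+u_nv_n/\sqrt{r_n}\le(1+\gamma_n)y^2 .
\]
This proves~\eqref{eq:master}.

For (a), take $\cY=\cX^0$ and a nonzero $\cH$ with $\F(\cH)=0$. Then
\[
f_\alpha(\cX^0+\cH)-f_\alpha(\cX^0)\ge\frac{\eta\,\|\cH\|_F}{\sqrt{1+\bar\gamma}}+\frac{\|\cH\|_F^2}{2\alpha}>0,
\]
because either $\alpha<\infty$ or $\eta=\Lambda>0$.

For (b), take $\cH=\cX^*-\cX^0$, so that $\|\F(\cH)\|_2\le2\sigma$. The triangle inequality and $2\ip{\cZ}{\cH}+\|\cH\|_F^2\ge-\|\cZ\|_F^2$ give
\[
0\ge f_\alpha(\cX^*)-f_\alpha(\cX^0)\ge\|\cY+\cH\|_*-\|\cY\|_*+\frac{\ip{\cY}{\cH}}{\alpha}-2\|\cZ\|_*-\frac{\|\cZ\|_F^2}{2\alpha}.
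\]
Together with~\eqref{eq:master} this yields~\eqref{eq:stable}.
\end{proof}

\subsection{Tensor restricted isometry property}

\begin{mydef}
(Mode-$n$ RIP). For an integer $k\ge1$, let $\delta^{(n)}_k$ be the least $\delta\ge0$ such that
\[
(1-\delta)\|\cX\|_F^2\le\|\F(\cX)\|_2^2\le(1+\delta)\|\cX\|_F^2\qquad\text{whenever }\rank_n(\cX)\le k .
\]
\end{mydef}

This is the constant $\delta_{(I_1,\dots,k,\dots,I_N)}$ of~\cite{shi}. For $t>0$ and $0<\delta<1$ define
\begin{equation}\label{eq:Gamma}
\Gamma(t,\delta)=\begin{cases}
\dfrac{\sqrt{(t-1)(1-\delta^2)}}{\delta}, & t(1+\delta)\ge2\quad\text{(high orders)},\\[2ex]
\dfrac{t(1+\delta)}{2\delta}-1, & t(1+\delta)<2\quad\text{(low orders)}.
\end{cases}
\end{equation}
Both expressions equal $(1-\delta)/\delta$ when $t(1+\delta)=2$.

Let $k\ge2$ be an integer and $0<\delta<1$. We call $(k,\delta)$ \emph{admissible for $r$} if $\Gamma(k/r,\delta)>1$ and at least one of the following holds: $k\ge2r$, $k$ is even, or $\delta\ge1/(2r-1)$. The next two lemmas treat the two ranges of~\eqref{eq:Gamma}.

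\begin{lem}\label{lem:high}
Let $\delta^{(n)}_k\le\delta$ with $0<\delta<1$, and let $1\le s<k$ be an integer. Suppose that $\cH=\cW+\cV$, where $\rank_n(\cW)\le k-s$ and $\cW$ is orthogonal to every term of a mode-$n$ SVD of $\cV$. Then
\[
\|\cW\|_F\le\frac{\delta\,\|V_{(n)}\|_*}{\sqrt{s(1-\delta^2)}}+\frac{\|\F(\cH)\|_2}{\sqrt{1-\delta}} .
\]
\end{lem}

\begin{proof}
First let $\cW'\ne0$ and $\cZ$ be orthogonal tensors whose mode-$n$ ranks add up to at most $k$. We show that
\begin{equation}\label{eq:plane}
|\ip{\F(\cW')}{\F(\cZ)}|\le\frac{\delta}{\sqrt{1-\delta^2}}\,\frac{\|\cZ\|_F}{\|\cW'\|_F}\,\|\F(\cW')\|_2^2 .
\end{equation}
By scaling, assume that both have norm one. The Gram matrix of $\F(\cW'),\F(\cZ)$ is within $\delta$ of the identity in spectral norm. Its first column $(p,c)$ therefore satisfies $(p-1)^2+c^2\le\delta^2$. Hence $\delta^2p^2-(1-\delta^2)c^2\ge(p-1+\delta^2)^2\ge0$, which is~\eqref{eq:plane}.

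The lemma is immediate if $\cW=0$ or $\cV=0$. Otherwise put $\theta=\|V_{(n)}\|_*/s$. The number $j$ of SVD terms of $\cV$ with singular value above $\theta$ is less than $s$. Let $\cW'$ be $\cW$ plus these terms. Then $\|\cW'\|_F\ge\|\cW\|_F$ and $\rank_n(\cW')\le k-s+j$.

The remaining singular values are at most $\theta$ and have sum at most $(s-j)\theta$. By Lemma~\ref{lem:polytope}, $\cH-\cW'=\mathbb E\cZ$, where $\cZ$ is a linear combination of at most $s-j$ of the remaining terms and $\|\cZ\|_F\le\theta\sqrt s$. Applying~\eqref{eq:plane} and averaging,
\[
\ip{\F(\cW')}{\F(\cH)}\ge(1-\beta)\|\F(\cW')\|_2^2,\qquad \beta:=\frac{\delta\,\|V_{(n)}\|_*}{\sqrt{s(1-\delta^2)}\,\|\cW\|_F}.
\]
If $\beta\ge1$ there is nothing to prove. If $\beta<1$, then
\[
\|\F(\cH)\|_2\ge(1-\beta)\|\F(\cW')\|_2\ge(1-\beta)\sqrt{1-\delta}\,\|\cW\|_F,
\]
which is the assertion.
\end{proof}

\begin{lem}\label{lem:low}
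Let $r=r_n$, let $(k,\delta)$ be admissible for $r$ with $k(1+\delta)<2r$, and suppose $\delta_k^{(n)}\le\delta$. Then $\F$ has the mode-$n$ NSP with $\gamma=\Gamma(k/r,\delta)$ and $\tau=\sqrt2\,\gamma/(\gamma-1)$.
\end{lem}

\begin{proof}
The assumptions give $r\ge2$. They also give $\delta<1/2$, since $\gamma>1$ means $4\delta r<k(1+\delta)$.

Let $\cH\ne0$ have mode-$n$ SVD $\sum_jh_j\cB_j$, and define $Ax=\F(\sum_jx_j\cB_j)$. Write $h=u+v$, where $u$ is the restriction of $h$ to $[r]$. Scale $\cH$ so that $\|u\|_2^2=r$; then $\|v\|_\infty\le1$. Put $\mu=\max\{1,\|v\|_1/r\}$ and $w=v/\mu$, so that $\|w\|_\infty\le1$ and $\|w\|_1\le r$. Consider the bilinear form
\[
q(x,x')=(1+\delta)\ip x{x'}-\ip{Ax}{Ax'},\qquad q(x)=q(x,x).
\]
By the RIP, $0\le q(x)\le2\delta\|x\|_2^2$ for every $k$-sparse $x$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:affine}
(k-2s)\,q(u)+2s\,q(u,w)\le2\delta r^2\qquad\text{for all real } s\in\big[\max(0,k-r),\lfloor k/2\rfloor\big].
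\end{equation}
The left side is affine in $s$ and the endpoints are integers, so we may take $s$ to be an integer. Put $\ell=k-s$ and $\lambda=s/\ell$. Then $1\le\ell\le r$ and $0\le\lambda\le1$.

By Lemma~\ref{lem:polytope}, $(s/r)w=\mathbb Ez$, where $z$ is $s$-sparse, vanishes on $[r]$ and has $\|z\|_2^2\le s$. (If $s=0$, take $z=0$.) Let $L$ be a uniformly random $\ell$-subset of $[r]$, independent of $z$, and let $u_L$ be the restriction of $u$ to $L$. The indicator vector of $L$ has mean $\ell/r$ in each coordinate, and its covariance matrix is
\[
\frac{\ell(r-\ell)}{r^2(r-1)}\sum_{i<j\le r}(e_i-e_j)(e_i-e_j)^\top .
\]
Since $k\ge2$, it follows that
\[
\mathbb E\,q(u_L)=\frac{\ell^2}{r^2}q(u)+\frac{\ell(r-\ell)}{r^2(r-1)}\sum_{i<j\le r}q(h_ie_i-h_je_j)\ge\frac{\ell^2}{r^2}q(u).
\]
Both $u_L+z$ and $\lambda u_L-z$ are $k$-sparse, and $\mathbb E\|u_L+z\|_2^2\le\ell+s=k$. Therefore
\begin{align*}
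2\delta k&\ge\mathbb E\big[q(u_L+z)-q(\lambda u_L-z)\big]\\
&=(1-\lambda^2)\,\mathbb E\,q(u_L)+2(1+\lambda)\frac{\ell s}{r^2}\,q(u,w)
\ \ge\ \frac{k}{r^2}\big[(k-2s)q(u)+2s\,q(u,w)\big].
\end{align*}
This proves~\eqref{eq:affine}.

\emph{Step 2.} Choose $s=k/2-\delta r/(1+\delta)$. Then $2s/(k-2s)=\gamma$ and $k-2s>0$, so $s>0$. The inequality $k(1+\delta)<2r$ gives $s>k-r$. Admissibility gives $s\le\lfloor k/2\rfloor$, because for odd $k$ we have $\delta r/(1+\delta)\ge1/2$.

Insert $q(u)=(1+\delta)r-\|Au\|_2^2$ and $q(u,w)=-\ip{Au}{Aw}$ into~\eqref{eq:affine}. The constant terms cancel, and we are left with $\ip{Au}{Aw}\ge-\|Au\|_2^2/\gamma$. Hence
\begin{equation}\label{eq:corr}
\ip{Au}{Ah}\ge(1-\mu/\gamma)\|Au\|_2^2 .
\end{equation}

\emph{Step 3.} We have $\|Au\|_2^2\ge r/2$. For $k\ge r$ this follows from the RIP and $\delta<1/2$. For $k<r$, the case $s=0$ of~\eqref{eq:affine} gives
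\[
\|Au\|_2^2\ge(1+\delta)r-\frac{2\delta r^2}{k}=(1+\delta)\frac{\gamma}{1+\gamma}\,r\ge\frac r2 .
\]
So~\eqref{eq:corr} implies $(1-\mu/\gamma)\sqrt r\le\sqrt2\,\|Ah\|_2$. If $\mu=\|v\|_1/r$, this reads $\|u\|_2\le\|v\|_1/(\gamma\sqrt r)+\sqrt2\,\|Ah\|_2$. If $\mu=1$, it reads $\|u\|_2\le\tau\|Ah\|_2$. As $Ah=\F(\cH)$, both cases give~\eqref{eq:nsp}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
(RIP condition for exact and stable recovery). Let $\emptyset\ne J\subseteq[N]$. For each $n\in J$, suppose that $\delta^{(n)}_{k_n}\le\delta_n$ for a pair $(k_n,\delta_n)$ admissible for $r_n$. Assume that
\begin{equation}\label{eq:main}
\Lambda:=\frac1N\Big(\sum_{n\in J}\Gamma(k_n/r_n,\delta_n)\sqrt{r_n}-\sum_{n=1}^N\sqrt{r_n}\Big)>0 .
\end{equation}
Then every $\cX^0$ of rank at most $\mathbf r$ is the unique solution of~\eqref{eq:aug} with $b=\F(\cX^0)$, whenever
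\begin{equation}\label{eq:alpha}
\alpha\ge\|\cX^0\|_F/\Lambda .
\end{equation}
In particular it is the unique solution of~\eqref{eq:plain}. The stability statement of Theorem~\ref{thm:nsp}(b) holds with
\[
\gamma_n=\Gamma(k_n/r_n,\delta_n),\qquad \tau_n=\frac{\sqrt2\,\gamma_n}{(\gamma_n-1)\sqrt{1-\delta_n}} .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:nsp}, it is enough to verify the mode-$n$ NSP with these constants for $n\in J$. If $k_n(1+\delta_n)<2r_n$, use Lemma~\ref{lem:low}. Otherwise $k_n>r_n$. Apply Lemma~\ref{lem:high} with $s=k_n-r_n$, taking for $\cW$ the sum of the first $r_n$ terms of a mode-$n$ SVD of $\cH$. This gives~\eqref{eq:nsp}, since $\sqrt{s(1-\delta_n^2)}/\delta_n=\gamma_n\sqrt{r_n}$.
\end{proof}

\begin{myRem}\label{rem:delta}
Let $k_n=tr_n$ and $\delta_n=\delta$ for all $n\in J$, with admissible pairs. Let $\cX^0\neq0$ and $\alpha<\infty$. Solving~\eqref{eq:main} and~\eqref{eq:alpha} for $\delta$ gives
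\begin{equation}\label{eq:deltastar}
\delta\le\begin{cases}
\sqrt{\dfrac{t-1}{t-1+\kappa^2}}, & t\ge\dfrac{2\kappa+2}{\kappa+2},\\[2.5ex]
\dfrac{t}{2+2\kappa-t}, & t<\dfrac{2\kappa+2}{\kappa+2},
\end{cases}
\qquad\text{where }\ \kappa=\Big(1+\frac S\alpha\Big)\frac{\sum_{n=1}^N\sqrt{r_n}}{\sum_{n\in J}\sqrt{r_n}} .
\end{equation}
The thresholds of~\cite{caizhang,zhangli} are the limit $\kappa\to1$. For $t=2$ the bound is $(1+\kappa^2)^{-1/2}$, which gives the table of Section~III. Since $\Gamma(2,0.4404)>2.038$, the RIP assumption of~\eqref{eq:old} allows every $\alpha\ge0.97S$.
\end{myRem}

\begin{myRem}
At low orders the head--tail constant of~\cite{ryzhang} is $\sqrt{\delta/(t-(3-t)\delta)}$, which equals $(2\Gamma-1)^{-1/2}$. It agrees with our constant $1/\Gamma$ at $\Gamma=1$, which is the value that decides the threshold in that paper, but it is larger for every $\Gamma>1$. The quadratic term and the missing modes both require $\Gamma>1$. This is why Lemma~\ref{lem:low} is needed.
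\end{myRem}

\begin{myRem}
If $k_n\ge r_n$ for some $n\in J$, then $\|\cX^0\|_F\le\|b\|_2/\sqrt{1-\delta_n}$. So any $\alpha\ge\|b\|_2/(\Lambda\sqrt{1-\delta_n})$ is valid, and no estimate of the spectrum of $\cX^0$ is required.
\end{myRem}

With a single mode, the worst mode in~\eqref{eq:oldcount} is replaced by the best one.

\begin{cor}\label{cor:gauss}
(Gaussian measurements). There are absolute constants $C,c>0$ with the following property. Let $r=\max_nr_n$, let $\F$ have independent $\mathcal N(0,1/m)$ entries, and let
\[
m\ge CN^2r\,\min_n\max(I_n,D/I_n).
\]
With probability at least $1-Ce^{-cm}$, model~\eqref{eq:aug} recovers every $\cX^0$ of rank at most $\mathbf r$, for every $\alpha\ge\|\cX^0\|_F/\sqrt r$.
\end{cor}

\begin{proof}
By~\cite[Theorem 2.3]{candesplan}, a Gaussian map on $p\times p'$ matrices has RIP constant of order $k$ at most $1/\sqrt2$, with probability at least $1-C'e^{-cm}$, once $m\ge C'k\max(p,p')$. Apply this to a mode $n$ that attains the minimum, with $k=5N^2r$. Then $\Gamma(k/r_n,1/\sqrt2)\sqrt{r_n}=\sqrt{k-r_n}\ge2N\sqrt r$. So Theorem~\ref{thm:main} applies with $J=\{n\}$ and $\Lambda\ge\sqrt r$.
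\end{proof}

\subsection{Sharpness of the conditions}

Our counterexamples use the following operator, as in~\cite{davies,caizhang}.

\begin{lem}\label{lem:operator}
Let $\cH\ne0$ and $0<\delta<1$. Let $\F$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $\cH^\perp\cong\mathbb R^{D-1}$. Then $\F(\cH)=0$, and $\delta_k^{(n)}\le\delta$ whenever
\[
\sum_{j\le k}\sigma_j(H_{(n)})^2\le\frac{2\delta}{1+\delta}\|\cH\|_F^2 .
\]
\end{lem}

\begin{proof}
We have $\|\F(\cX)\|_2^2=(1+\delta)\big(\|\cX\|_F^2-\ip{\cX}{\cH}^2/\|\cH\|_F^2\big)$. Now use Lemma~\ref{lem:matrix}(ii).
\end{proof}

To obtain equality in the proof of Theorem~\ref{thm:nsp}, we need a null tensor with a flat head in every mode, a flat tail in the modes of $J$, and no tail in the other modes. The height of the tail relative to the head will be $a$, and its relative length will be at least $\nu_*$, where
\[
(a,\nu_*)=\begin{cases}
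\Big(\sqrt{\dfrac{1-\delta}{(t-1)(1+\delta)}},\ \dfrac{(t-1)(1+\delta)}{\delta}\Big), & t(1+\delta)\ge2,\\[2ex]
\big(1,\ \Gamma(t,\delta)\big), & t(1+\delta)<2 .
\end{cases}
\]
In both cases, direct substitution shows that
\begin{equation}\label{eq:anu}
0<a\le1,\qquad a\nu_*=\Gamma(t,\delta),\qquad\frac{1+(t-1)a^2}{1+a^2\nu_*}=\frac{2\delta}{1+\delta}.
\end{equation}

\begin{thm}\label{thm:sharp}
(Sharpness of Theorem~\ref{thm:main}). Let $\emptyset\ne J\subseteq[N]$, $\Gamma(t,\delta)>1$ and $\nu\ge\nu_*$. Suppose that all $tr_n$ are integers, that $I_n\ge(1+\nu)r_n$ for all $n$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $|J|\ge2$, $r_1=\dots=r_N=r$, and $\nu r$ is an integer;
\item[(ii)] $N\ge3$ and $r_n=\rho_nR$, where $\rho_n$, $\nu\rho_n$ and $R$ are integers and $R\ge N(1+\nu)\max_n\rho_n$.
\end{enumerate}
Then there are an operator $\F$ with $\delta^{(n)}_{tr_n}\le\delta$ for all $n\in J$, and a tensor $\cC$ of rank $\mathbf r$, such that a positive multiple $\cX^0$ of $\cC$ does not solve~\eqref{eq:aug} with $b=\F(\cX^0)$ whenever
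\begin{equation}\label{eq:fail}
\frac{\|\cX^0\|_F}{\alpha}>\Lambda_\nu:=\frac1N\Big(a\nu\sum_{n\in J}\sqrt{r_n}-\sum_{n=1}^N\sqrt{r_n}\Big).
\end{equation}
For $\nu=\nu_*$, the number $\Lambda_\nu$ is the $\Lambda$ of~\eqref{eq:main}.
\end{thm}

\begin{proof}
We construct disjoint sets $\Omega_0,\Omega_1$ of multi-indices with three properties.
\begin{enumerate}
\item[(P1)] Distinct points of $\Omega_0\cup\Omega_1$ differ in at least two coordinates. (Such supports are called free, and are a standard way to prescribe the spectra of all unfoldings; see~\cite{franz}.)
\item[(P2)] On $\Omega_0$, the $n$-th coordinate is uniformly distributed over $[r_n]$, for every $n$.
\item[(P3)] On $\Omega_1$, the $n$-th coordinate is uniformly distributed over $\{r_n+1,\dots,(1+\nu)r_n\}$ if $n\in J$, and lies in $[r_n]$ if $n\notin J$.
\end{enumerate}

In case (i), let $\Omega_0=\{(j,\dots,j):j\in[r]\}$. For each $r<j\le(1+\nu)r$, put into $\Omega_1$ the point whose coordinates are $j$ on $J$ and $1$ elsewhere. Distinct points differ in all coordinates of $J$, so (P1)--(P3) hold.

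In case (ii), identify $[(1+\nu)r_n]$ with $[(1+\nu)\rho_n]\times\mathbb Z_R$ so that $[r_n]$ corresponds to $[\rho_n]\times\mathbb Z_R$. For $i\in\prod_n[(1+\nu)\rho_n]$ and $x\in\mathbb Z_R$, let $\omega(i,x)$ be the point whose $l$-th coordinate is
\[
\big(i_l,\ x+l\,(i_1+\dots+i_N)\big),\qquad l=1,\dots,N .
\]
Suppose that $\omega(i,x)$ and $\omega(i',x')$ agree outside coordinate $n$. Then $i_l=i_l'$ and $x-x'+l(i_n-i_n')\equiv0\pmod R$ for all $l\ne n$. Since $N\ge3$, there are two such indices $l\neq l'$, and $R$ divides $(l-l')(i_n-i'_n)$. This product has absolute value less than $R$. Hence $i=i'$, and then $x=x'$.

Let $\Omega_0$ consist of the points $\omega(i,x)$ with $i_n\le\rho_n$ for all $n$. Let $\Omega_1$ consist of those with $i_n>\rho_n$ exactly for $n\in J$. We have just proved (P1). Properties (P2) and (P3) hold because $i$ ranges over a product set and $x$ over all of $\mathbb Z_R$.

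In both cases let $\cC$ and $\cT$ be the indicator tensors of $\Omega_0$ and $\Omega_1$, scaled to unit Frobenius norm, and put
\[
\cH=-\cC+a\sqrt\nu\,\cT .
\]
By (P1), the rows of any unfolding of $\cC$, $\cT$ or $\cH$ have disjoint supports. Its nonzero singular values are therefore the nonzero row norms. So $C_{(n)}$ has $r_n$ nonzero singular values, all equal to $r_n^{-1/2}$. For $n\in J$, the matrix $H_{(n)}$ has these and $\nu r_n$ more, equal to $ar_n^{-1/2}$. Thus
\[
\sum_{j\le tr_n}\sigma_j(H_{(n)})^2\le1+(t-1)a^2,\qquad\|\cH\|_F^2=1+a^2\nu\ge1+a^2\nu_* ,
\]
where for $t\le1$ we used $a=1$. By~\eqref{eq:anu}, the operator of Lemma~\ref{lem:operator} has $\delta_{tr_n}^{(n)}\le\delta$ for all $n\in J$.

It remains to evaluate~\eqref{eq:deriv} at $\cY=\cX^0$. The spectra of $\cC$ are flat, so $\cE_n=\sqrt{r_n}\,\cC$ and
\[
\ip{\cG}{\cH}=-\frac1N\sum_{n=1}^N\sqrt{r_n}-\frac{\|\cX^0\|_F}{\alpha}.
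\]
By (P3), $(I-P_n)H_{(n)}=0$ for $n\notin J$. For $n\in J$ this matrix is $a\sqrt\nu\,T_{(n)}$, whose trace norm is $a\nu\sqrt{r_n}$. Hence $f_\alpha'(\cX^0;\cH)\le\Lambda_\nu-\|\cX^0\|_F/\alpha<0$. Since $\F(\cH)=0$, the tensor $\cX^0$ is not a minimizer.
\end{proof}

\begin{myRem}
If $t$ and $\delta$ are rational, so is $\nu_*$. For $N\ge3$, case (ii) then applies with $\nu=\nu_*$ to infinitely many multiples of any given tuple of positive integers, and to any $J$. For these examples, under the hypotheses of Theorem~\ref{thm:main}, recovery holds \emph{if and only if}~\eqref{eq:alpha} holds. For irrational $\delta$, take a rational $\nu$ close to $\nu_*$. In case (i), the choice $\nu=\lceil\nu_*r\rceil/r$ gives $a\nu<\Gamma+1/r$, so $\Gamma$ is optimal to within $1/r$ at each rank. For $N=2$ the two modes have the same RIP constants, so one takes $J=\{1,2\}$ and uses case (i).
\end{myRem}

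Theorem~\ref{thm:sharp} uses tensors with flat spectra. Our last result applies to an arbitrary tensor.

\begin{thm}\label{thm:instance}
(RIP condition for an individual tensor). Let $\cX^0$ have rank exactly $\mathbf r$, and let $0<\alpha<\infty$, $0<\delta<1$ and $\emptyset\ne J\subseteq[N]$. Define $\cG$ by~\eqref{eq:deriv} with $\cY=\cX^0$, and put
\[
k^*=\frac{\delta^2}{1-\delta^2}\Big(\frac{N\|\cG\|_F}{|J|}\Big)^2 .
\]
Consider~\eqref{eq:aug} with $b=\F(\cX^0)$.
\begin{enumerate}
\item[(a)] If for each $n\in J$ we have $\delta^{(n)}_{k_n}\le\delta$ for some $k_n\ge k^*+2r_n$, then $\cX^0$ is the unique solution.
\item[(b)] Let $|J|\ge2$, let $k$ be an integer with $1\le k\le k^*-\frac12$, and suppose $I_n\ge r_n+\lceil k(1+\delta)/\delta\rceil$ for $n\in J$. Then there is an $\F$ with $\delta_k^{(n)}\le\delta$ for all $n\in J$ for which $\cX^0$ is not a solution.
\end{enumerate}
\end{thm}

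\begin{proof}
By Lemma~\ref{lem:core}, $\cG$ lies in the core space of $\cX^0$. Since $\ip{\cG}{\cX^0}=\|\cX^0\|_*+\|\cX^0\|_F^2/\alpha$, we have
\begin{equation}\label{eq:Glower}
\|\cG\|_F\ge1+\|\cX^0\|_F/\alpha .
\end{equation}
In particular $k^*>0$.

(a) Let $\F(\cH)=0$ and $n\in J$. Let $\cV$ be the refolding of $(I-P_n)H_{(n)}(I-Q_n)$, and let $\cW=\cH-\cV$. Then $\rank_n(\cW)\le2r_n$, and $\cW$ is orthogonal to each term of a mode-$n$ SVD of $\cV$. Also $\Pi\cV=0$, so $\|\Pi\cH\|_F\le\|\cW\|_F$. Lemma~\ref{lem:high} with $s=k_n-2r_n\ge k^*$ gives
\[
\|V_{(n)}\|_*\ge\frac{\sqrt{k^*(1-\delta^2)}}{\delta}\|\Pi\cH\|_F=\frac N{|J|}\|\cG\|_F\|\Pi\cH\|_F .
\]
By~\eqref{eq:deriv}, $f'_\alpha(\cX^0;\cH)\ge\ip{\cG}{\Pi\cH}+\|\cG\|_F\|\Pi\cH\|_F\ge0$. So $\cX^0$ is a minimizer, and it is the only one by strict convexity.

(b) Put $p=\lceil k(1+\delta)/\delta\rceil$ and $\xi=\sqrt{(1-\delta)/(\delta p)}$. For $n\in J$, choose orthonormal vectors $w_1^{(n)},\dots,w_p^{(n)}$ in the kernel of $P_n$. For $n\notin J$, let all $w_j^{(n)}$ equal one unit vector in the range of $P_n$. Set
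\[
\cH=-\frac{\cG}{\|\cG\|_F}+\xi\sum_{j=1}^pw_j^{(1)}\otimes\cdots\otimes w_j^{(N)} .
\]
Let $n\in J$. As $J$ contains a second mode, the vectors $\bigotimes_{l\ne n}w_j^{(l)}$ are orthonormal and orthogonal to the row space of $G_{(n)}$. The nonzero singular values of $H_{(n)}$ are therefore those of $G_{(n)}/\|\cG\|_F$, together with $p$ copies of $\xi$. Hence
\[
\sum_{j\le k}\sigma_j(H_{(n)})^2\le1+k\xi^2\le\frac2{1+\delta},\qquad\|\cH\|_F^2=1+p\xi^2=\frac1\delta,
\]
and Lemma~\ref{lem:operator} provides $\F$. By~\eqref{eq:deriv}, $f_\alpha'(\cX^0;\cH)\le-\|\cG\|_F+|J|p\xi/N$. This is negative, because
\[
(p\xi)^2=p\,\frac{1-\delta}{\delta}<\Big(k+\frac{\delta}{1+\delta}\Big)\frac{1-\delta^2}{\delta^2}<k^*\,\frac{1-\delta^2}{\delta^2}=\Big(\frac{N\|\cG\|_F}{|J|}\Big)^2. \qedhere
\]
\end{proof}

\begin{myRem}
This shows that $S$ is the right scale for $\alpha$ even for tensors whose spectra are far from flat. Take any $\cX^0$ of rank $(r,\dots,r)$ with all $I_n\ge8r$, and consider the operators with $\delta_{2r}^{(n)}\le0.4404$ for all $n$. If $\alpha\ge0.97S$, model~\eqref{eq:aug} recovers $\cX^0$ for all of them, by Remark~\ref{rem:delta}. If $\alpha\le0.34S$, then~\eqref{eq:Glower} gives $k^*\ge0.24\,(1+2.94\sqrt r)^2>2r+\frac12$. So recovery fails for at least one of them, by Theorem~\ref{thm:instance}(b).
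\end{myRem}

\section{Conclusion}

We have shown that the augmented trace norm model recovers low-rank tensors, exactly and stably, under restricted isometry in any nonempty set of modes. Each mode in the set contributes $\Gamma\sqrt{r_n}$, every mode costs $\sqrt{r_n}$, and the quadratic term costs $N\|\cX^0\|_F/\alpha$. When the chosen modes share the RIP constant and the order ratio, this balance cannot be improved.

Three cases are not settled here. Theorem~\ref{thm:main} allows different constants and order ratios in different modes, but we do not claim that it is then sharp. It excludes odd orders $k_n<2r_n$ with $\delta_n<1/(2r_n-1)$, where one has to pass to the order $k_n-1$. Finally, Theorem~\ref{thm:instance} leaves a window of width $2r_n+\frac12$ for the order needed by a given tensor.

\end{document}
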